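\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{tikz}
\usepackage{thmtools,thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cdiam}{\mathop\mathrm{cdiam}\nolimits}
\newcommand{\gap}{\mathop\mathrm{gap}\nolimits}

\title{Circuit Diameter and Extension Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
By a recent theorem of Natura, the circuit diameter of a polyhedron is polynomial in its number of facets. We show that it need not be polynomial in the size of an extended formulation. For every $k \ge 2$, we construct a polygon that is a projection of a polytope with at most $16k$ facets and has circuit diameter exactly $2^k$.
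The coefficients of this formulation have exponential encoding length, and we prove that this cannot be avoided: if a polyhedron has an integer constraint matrix, then the circuit diameter of each of its pointed linear images is polynomial in the encoding length of that matrix, for all real right-hand sides and all real projection maps. We also obtain strongly polynomial bounds for the linear images of $0/1$ polytopes, which include the fixed-shape partition polytopes.
Together, the two bounds show that the largest circuit diameter of a pointed projection of a system with $m$ variables, $m$ constraints, and an $L$-bit integer matrix is $\min\{2^m, mL\}^{\Theta(1)}$.
\end{abstract}

\section{Introduction}

Many polyhedra with exponentially many facets are linear images of polyhedra with few facets. If $P = \pi(Q)$ for a linear map $\pi$, then $Q$ is an \emph{extension} of $P$, and a linear system for $Q$ is an \emph{extended formulation}. The least number of inequalities in such a system is the \emph{extension complexity} of $P$. For linear programming, this number is often a better measure of the size of $P$ than its number of facets.

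A \emph{circuit walk} moves through a polyhedron in steps of maximal length along its circuits, a set of directions that contains the edge directions. The \emph{circuit diameter} \cite{bfh-15} is the number of such steps that may be needed to get from one vertex to another. It is a lower bound on the combinatorial diameter and on the worst-case number of steps of every circuit augmentation scheme. After bounds in terms of encoding length \cite{dks-22}, circuit imbalance \cite{dknv-24}, and straight line complexity \cite{dkk-26}, Natura \cite{nat-26} proved that a polyhedron with $f$ facets has circuit diameter $O(f^2 \log f)$. For a polyhedron that is given by a small extended formulation, this bound can be exponential in the size of the formulation. This leads to the question studied here:

\begin{center}\textit{%
Does a small extended formulation of $P$ guarantee short circuit walks in $P$?}
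\end{center}

\noindent We show that the answer is no, already in the plane, and that it becomes yes when the constraint matrix of the formulation has small integer entries. Section~\ref{sec:motivation} gives the background, Section~\ref{sec:definitions} fixes the terminology, and Section~\ref{sec:outline} states the results.

\subsection{Motivation} \label{sec:motivation}

Borgwardt and Brugger \cite{bb-22} began the study of circuits under projections. They showed that a circuit of $P$ need not be \emph{inherited} from an extension $Q$, that is, it need not be the image of a circuit of $Q$. They also asked whether projections can be used in the design of circuit augmentation schemes, as they are in the shadow vertex rule, and pointed out that this calls for an understanding of circuit \emph{walks} under projections. Their results concern individual directions. We study the walks.

For edge walks, the effect of a projection is well understood. A polytope with $O(k)$ facets can project onto a $2^k$-gon \cite{az-99,bn-01}, so the combinatorial diameter can grow exponentially. A large number of vertices, however, does not force long circuit walks. The regular $2^k$-gon, the standard example with extension complexity $O(k)$, has circuit diameter two \cite{bdf-16}.

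Polygons with long circuit walks do exist. Borgwardt, De Loera, and Finhold \cite[Theorem~3]{bdf-16} found $f$-gons of circuit diameter $\lfloor f/2 \rfloor$, and Black, N\"obel, and Steiner \cite[Theorem~12]{bns-25} gave an explicit construction for monotone walks. Both constructions add two edges for each additional step, and neither comes with a small extension. We are not aware of an earlier lower bound on the circuit diameter that is superpolynomial in the extension complexity.

A second motivation comes from the fixed-shape partition polytopes in clustering, the starting point of \cite{bb-22}. They are images of transportation polytopes under maps built from real data points. No description of their facets or circuits is known, so one cannot construct walks from explicit circuits, as is done for matching and traveling salesman polytopes in \cite{kps-19}. One would like to bound their circuit diameter using only the extension, and independently of the data.

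\subsection{Notation and Definitions} \label{sec:definitions}

\paragraph{Circuits.}
Let $P = \{x \colon Ax = b,\, Bx \le d\}$ be a pointed polyhedron. A \emph{circuit} is a nonzero vector $g \in \ker(A)$ for which $Bg$ has inclusion-minimal support among all such vectors. As in \cite{bb-22}, the circuits of $P$ always refer to a minimal description. In particular, $\dim \ker(A) = \dim(P)$, and each row of $B$ defines a facet. The circuits of a polygon are exactly the nonzero vectors parallel to its edges.

\paragraph{Circuit walks.}
A \emph{circuit step} leads from $x \in P$ to $x + \alpha g \in P$, where $g$ is a circuit, $\alpha > 0$, and $x + \alpha' g \notin P$ for all $\alpha' > \alpha$. A \emph{circuit walk} is a sequence of consecutive circuit steps. The circuit diameter $\cdiam(P)$ is the maximum, over all ordered pairs of vertices, of the least number of steps in a circuit walk from the first vertex to the second. Every edge walk between vertices is a circuit walk.

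Suppose that $c^\top x$ has a finite minimum $\omega$ on $P$. We write $\gap(x) := c^\top x - \omega$, and call a circuit walk \emph{monotone} if each step strictly decreases the gap.

\paragraph{Extended formulations.}
The \emph{constraint matrix} of a linear system consists of the left-hand sides of all its equations and inequalities. Right-hand sides and projection maps may be arbitrary real data unless we say otherwise. Bounds $\Delta$ on subdeterminants refer to absolute values and satisfy $\Delta \ge 1$. Logarithms are to base two.

\subsection{Contributions and Outline} \label{sec:outline}

Our main result, proved in Section~\ref{sec:counterexamples}, is that the circuit diameter can be exponential in the extension complexity.

\begin{restatable}{theorem}{thmlower} \label{thm:lower}
For every $k \ge 2$, there is a polygon $P_k$ with $2^{k+1}$ edges and $\cdiam(P_k) = 2^k$ that is a linear image of a polytope $Q_k$ defined by at most $16k$ inequalities in at most $10k$ variables. These inequalities can be chosen with integer coefficients of absolute value $2^{O(k 6^k)}$.
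\end{restatable}

The theorem covers all circuit walks, monotone or not. It is best possible up to the constant $16$, since a projection of a polyhedron with $f$ facets has at most $2^f$ vertices. The polytope $Q_k$ has circuit diameter $O(k^2 \log k)$ by \cite{nat-26}, so a projection can turn a polynomial circuit diameter into an exponential one. This happens although every circuit of a polygon is inherited from every extension \cite{bb-22}. It also follows that no circuit augmentation scheme that runs in the original space can guarantee a number of steps polynomial in the numbers of variables and constraints of an extended formulation.

The formulation in Theorem~\ref{thm:lower} contains very large numbers, as do the known examples on which log-barrier interior point methods take exponentially many iterations \cite{abgj-18}. In Section~\ref{sec:matrix}, we show that such numbers are necessary, and that they have to appear in the constraint matrix. No choice of right-hand side or projection map can replace them.

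\begin{restatable}{theorem}{thmupper} \label{thm:upper}
Let $P$ be a pointed polyhedron of dimension $n \ge 1$ that is the image of a polyhedron $Q \subseteq \R^m$ under a real linear map.
\begin{enumerate}
\item[(i)] If $Q$ is a $0/1$ polytope, then $\cdiam(P) = O(nm \log(2m))$.
\item[(ii)] If $Q$ is defined by $r$ constraints with a real right-hand side and an integer constraint matrix whose subdeterminants are at most $\Delta$, then $\cdiam(P) = O(nmr \log(2mr\Delta))$.
\end{enumerate}
In both cases, for every objective with a finite minimum, a monotone circuit walk of the stated length leads from any point of $P$ to an optimal point.
\end{restatable}

For rational data, a bound polynomial in the total encoding length of $Q$ and the map follows from \cite[Lemma~1]{dks-22}. Theorem~\ref{thm:upper} removes the dependence on the right-hand side and on the map, in the spirit of Tardos' theorem on combinatorial linear programs \cite{tar-86}. Its proof is a short combination of two known tools, which we recall in Section~\ref{sec:prelim}. The theorem has no analogue for edge walks, because a $0/1$ polytope in $\R^m$ can project onto a polygon with $2^{\Omega(m)}$ vertices \cite{krsz-97}. It yields a strongly polynomial bound for all fixed-shape partition polytopes (Corollary~\ref{cor:partition}).

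A polynomial bound persists if a fixed number of constraints, such as budget constraints, have arbitrary real coefficients.

\begin{restatable}{theorem}{thmside} \label{thm:side}
Let $Q \subseteq \R^m$ be defined by $r$ constraints with real data. Suppose that deleting $s$ rows of the constraint matrix leaves an integer matrix whose subdeterminants are at most $\Delta$. Then every pointed linear image of $Q$ has circuit diameter at most $(2mr)^{O(s+1)} \log^2(2\Delta)$.
\end{restatable}

By Theorem~\ref{thm:lower}, an exponential dependence on $s$ is necessary. Finally, our lower and upper bounds match up to a constant in the exponent. Let $D(m,L)$ be the largest circuit diameter of a pointed linear image of a polyhedron with at most $m$ variables, at most $m$ constraints, and an integer constraint matrix with entries of absolute value at most $2^L$.

\begin{restatable}{theorem}{thmtight} \label{thm:tight}
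For $m \ge 4$ and $L \ge 1$, we have $\log D(m,L) = \Theta(\min\{m, \log(mL)\})$.
\end{restatable}

Section~\ref{sec:final} lists some open questions.

\section{Preliminaries} \label{sec:prelim}

The tools in this section are needed only for the upper bounds. The first one rests on the classical sign-compatible decomposition into circuits \cite{roc-69}; see also the proof of \cite[Lemma~2]{bdf-16}.

\begin{proposition} \label{prop:conformal}
Let $\{x \colon Ax = b,\, Bx \le d\}$ be pointed. Every nonzero $f \in \ker(A)$ is a sum of at most $\dim\ker(A)$ circuits $g$ such that $(Bg)_i$ lies in the closed interval between $0$ and $(Bf)_i$ for all $i$.
\end{proposition}

It gives rise to two kinds of steps. The idea of alternating between them is due to Hemmecke, Onn, and Weismantel \cite{how-11}; see also \cite{dhl-15,dks-22}.

\begin{lemma} \label{lem:steps}
Let $P$ be a pointed polyhedron of dimension $n \ge 1$ on which $c^\top x$ has a finite minimum, and let $x \in P$.
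\begin{enumerate}
\item[(i)] If $\gap(x) > 0$, then some circuit step leads from $x$ to a point $x'$ with $\gap(x') \le (1 - 1/n)\gap(x)$.
\item[(ii)] Some monotone circuit walk with at most $n$ steps leads from $x$ to a point that has the same gap as a vertex of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $x^*$ be optimal, and apply Proposition~\ref{prop:conformal} to $x^* - x$. Each of the at most $n$ summands $g$ satisfies $x + g \in P$, and one of them has $c^\top g \le -\gap(x)/n$. The maximal step along this $g$ has $\alpha \ge 1$, and $\alpha$ is finite because the objective is bounded below.

(ii) Let $F$ be the face that contains $x$ in its relative interior. If the objective is constant on $F$, we are done, since $F$ contains a vertex. Otherwise, choose $\bar x \in F$ with $c^\top \bar x < c^\top x$ and decompose $\bar x - x$. Some summand $g$ has $c^\top g < 0$, and it keeps tight all inequalities that are tight on $F$. The circuit step along $g$ ends in a proper face of $F$. This can happen at most $n$ times. \qed
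\end{proof}

For a finite set $S$ of positive reals, let $\sigma(S)$ be the largest $T$ for which there are $\gamma_1, \dots, \gamma_T \in S$ with $\gamma_{t+1} \le \gamma_t/2$ for all $t < T$. We call $\sigma(S)$ the \emph{number of scales} of $S$. The second tool is a lemma of Goemans, published by Radzik \cite{rad-92} for vectors with entries in $\{-1,0,1\}$. We need a version with denominators, which follows by the same argument.

\begin{lemma} \label{lem:scales}
Let $a \in \R^M$ and $U \ge 1$. Let $S$ be a set of positive numbers of the form $a^\top z/q$, where $z \in \Z^M$, $q \in \Z$, $\|z\|_\infty \le U$, and $1 \le q \le U$. Then
\[
  \sigma(S) \le 1 + (M+1)\log(3MU^2).
\]
\end{lemma}
\begin{proof}
Let $\gamma_t = a^\top z_t/q_t$, $1 \le t \le T$, be a sequence as in the definition of $\sigma(S)$. A positive multiple of $a$ solves the system
\[
  (q_{t+1} z_t - 2 q_t z_{t+1})^\top \xi \ge 0 \quad (1 \le t < T), \qquad z_T^\top \xi \ge 1 .
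\]
All its coefficients are integers of absolute value at most $3U^2$. By Cramer's rule, a minimal face of the solution set contains a point $\xi$ with $\|\xi\|_\infty \le M!\,(3U^2)^M$. For this point,
\[
  \frac{2^{T-1}}{U} \le 2^{T-1}\, \frac{z_T^\top \xi}{q_T} \le \frac{z_1^\top \xi}{q_1} \le MU \cdot M!\,(3U^2)^M .
\]
Hence $2^{T-1} \le (3MU^2)^{M+1}$. \qed
\end{proof}

\section{Counterexamples with Exponential Circuit Diameter} \label{sec:counterexamples}

In this section, we prove Theorem~\ref{thm:lower}. As in \cite{bdf-16}, the edges of our polygon shrink rapidly toward a target vertex. In that construction, each new edge is placed so as to avoid the points that short walks can reach. We cannot place the edges individually, because a formulation of size $O(k)$ has only $O(k^2)$ coefficients.

Instead, we use an invariant that excludes shortcuts whenever the right-hand sides decay fast enough. This leaves the freedom to make the right-hand sides self-similar, which in turn gives a small extension.

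\subsection{A Family of Polygons}

Fix $k \ge 2$, and let
\[
  N := 2^k, \qquad R := 8N, \qquad \delta := R^{-N-2}.
\]
For an integer $j \ge 0$ with binary expansion $j = \sum_i j_i 2^i$, we set
\[
  e(j) := \sum_i j_i 3^i, \qquad p_j := \delta^{2e(j)}, \qquad \eta_j := p_j - p_{j+1}.
\]
The function $e$ is strictly increasing. Therefore,
\begin{equation} \label{eq:decay}
  p_0 = 1, \qquad p_{j+1} \le \delta^2 p_j, \qquad 1 > \eta_0 > \eta_1 > \dots > 0 .
\end{equation}
If $H = 2^h$, then $e(H) = 3^h = 2e(H-1) + 1$, and $e(H+j) = e(H) + e(j)$ for $0 \le j < H$. This gives
\begin{equation} \label{eq:selfsimilar}
  p_H = \delta^2 p_{H-1}^2 \qquad\text{and}\qquad p_{H+j} = p_H\, p_j \quad (0 \le j < H).
\end{equation}
We define
\[
  P_k := \{ (x,y) \in \R^2 \colon (1-2j)y - \delta p_j \le x \le 2jy + p_j \ \text{ for all } 0 \le j < N \}.
\]
Its bounding lines are $L_i := \{(x,y) \colon x = t_i y + q_i\}$ for $0 \le i < 2N$, where
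\[
  t_{2j} := 2j, \qquad q_{2j} := p_j, \qquad t_{2j+1} := 1 - 2j, \qquad q_{2j+1} := -\delta p_j .
\]
The $t_i$ are distinct integers with $|t_i| < 2N$. We denote their set by $\T$. By \eqref{eq:decay},
\begin{equation} \label{eq:q}
  0 < |q_{i+1}| \le \delta |q_i| \qquad (0 \le i \le 2N-2).
\end{equation}

\begin{lemma} \label{lem:polygon}
$P_k$ is a polygon with the $2N$ edges $E_i := P_k \cap L_i$. Its vertices are $v_{\mathrm{top}} := L_0 \cap L_1$, the points $L_i \cap L_{i+2}$ for $0 \le i \le 2N-3$, and $v_{\mathrm{bot}} := L_{2N-2} \cap L_{2N-1}$.
\end{lemma}
\begin{proof}
We have $P_k = \{(x,y) \colon \psi(y) \le x \le \varphi(y)\}$, where
\[
  \varphi(y) := \min_{0 \le j < N} (2jy + p_j), \qquad \psi(y) := y - \min_{0 \le j < N} (2jy + \delta p_j).
\]
The difference between terms $j+1$ and $j$ is $2y - \eta_j$ in the first minimum and $2y - \delta\eta_j$ in the second. By \eqref{eq:decay}, as $y$ decreases, each minimum is attained by the terms $j = 0, 1, \dots, N-1$ in this order, each on an interval of positive length. All breakpoints lie in $(0, 1/2)$.

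The concave function $\varphi - \psi$ equals $1 + \delta - y$ for $y \ge 1/2$, and it equals $(4N-5)y + (1+\delta)p_{N-1}$ for $y \le 0$. So it is positive on $[0,1/2]$ and has one zero on either side of this interval. The two zeros give $v_{\mathrm{top}}$ and $v_{\mathrm{bot}}$, and the breakpoints give the other vertices; see Fig.~\ref{fig:polygon}. \qed
\end{proof}

\begin{figure}[hbt]
\centering
\begin{tikzpicture}[scale=1.15, every node/.style={font=\small}]
  \filldraw[fill=gray!12, thick] (0,3) -- (2,1.6) -- (1.5,.7) -- (.7,.2) -- (0,0)
     -- (-.6,.25) -- (-1.1,.75) -- (-1.3,1.5) -- cycle;
  \foreach \p in {(0,3),(2,1.6),(1.5,.7),(.7,.2),(0,0),(-.6,.25),(-1.1,.75),(-1.3,1.5)}
     \fill \p circle (.04);
  \node[above] at (0,3) {$v_{\mathrm{top}}$};
  \node[below] at (0,-.1) {$v_{\mathrm{bot}}$};
  \node at (1.2,2.5) {$E_0$};   \node at (2.05,1.05) {$E_2$};
  \node at (1.3,.25) {$E_4$};   \node at (.55,-.1) {$E_6$};
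  \node at (-.9,2.4) {$E_1$};   \node at (-1.5,1.05) {$E_3$};
  \node at (-1.08,.33) {$E_5$}; \node at (-.52,-.05) {$E_7$};
\end{tikzpicture}
\caption{The order of the edges of $P_2$ (schematic, not to scale). The proof of Lemma~\ref{lem:distance} shows that the first $s$ steps of a circuit walk from $v_{\mathrm{top}}$ end on edges $E_i$ with $i \le 2s+1$.}
\label{fig:polygon}
\end{figure}

\subsection{Circuit Walks Have No Shortcuts}

For a point $z = (x,y)$ and $t \in \T$, we call $\beta_t(z) := x - ty$ an \emph{intercept} of $z$. Every circuit of $P_k$ is a multiple of $(t,1)$ for some $t \in \T$, and a step in this direction preserves $\beta_t$. If $z \in L_i$, then the affine function $t \mapsto \beta_t(z)$ takes the value $q_i$ at $t_i$. Hence, for all $t, t' \in \T$ with $t \ne t_i$,
\begin{equation} \label{eq:interpolate}
  \beta_{t'}(z) = \frac{(t' - t_i)\,\beta_t(z) + (t - t')\,q_i}{t - t_i}.
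\end{equation}

The right-hand side of \eqref{eq:interpolate} is an \emph{affine} combination. So all intercepts along a circuit walk are affine combinations of the numbers $q_i$ of the edges visited so far. The coefficients sum to one and thus cannot all vanish, and the $q_i$ are too far apart in size to cancel each other. This keeps the walk away from the much smaller edges close to $v_{\mathrm{bot}}$.

To make this precise, we say that a number $\beta$ has \emph{type $(l,s)$} if
\[
  \beta = \frac{\sum_{i=0}^{l} \alpha_i q_i}{\sum_{i=0}^{l} \alpha_i}
  \quad\text{for some } \alpha \in \Z^{l+1} \text{ with } \sum_{i=0}^{l} \alpha_i \ne 0 \text{ and } \|\alpha\|_1 \le R^s .
\]

\begin{lemma} \label{lem:types}
Let $1 \le l \le 2N-1$.
\begin{enumerate}
\item[(i)] Let $z \in L_i$ with $i \le l$. If $\beta_t(z)$ has type $(l,s)$ for some $t \in \T \setminus \{t_i\}$, then all intercepts of $z$ have type $(l,s+1)$.
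\item[(ii)] Let $l \le 2N-3$ and $s \le N$. If some intercept of $z$ has type $(l,s)$, then $z \ne v_{\mathrm{bot}}$, and $z \notin E_i$ for all $i \ge l+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\alpha$ represent $\beta_t(z)$, and let $a := \sum_j \alpha_j$. By \eqref{eq:interpolate}, the intercept $\beta_{t'}(z)$ is represented by the integer vector
\[
  \alpha' := (t' - t_i)\,\alpha + (t - t')\,a\,\mathbf{e}_i ,
\]
where $\mathbf{e}_i$ is the unit vector of index $i$. Its entries sum to $(t - t_i)a \ne 0$, and $\|\alpha'\|_1 \le 4N\|\alpha\|_1 + 4N|a| \le R\|\alpha\|_1$.

(ii) Let $\beta$ have type $(l,s)$, and let $j$ be the least index with $\alpha_j \ne 0$ in its representation. By \eqref{eq:q}, the numerator has absolute value at least $|q_j|(1 - R^N\delta) \ge |q_l|/2$. The denominator has absolute value at most $R^N$. Thus,
\begin{equation} \label{eq:large}
  |\beta| \ge \tfrac12 R^{-N}|q_l| > R^{-N-1}|q_l| .
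\end{equation}
Now consider a vertex $z' = L_i \cap L_{i'}$ with $i, i' > l$. Equation \eqref{eq:interpolate} with $t = t_{i'}$ gives
\begin{equation} \label{eq:small}
  |\beta_{t'}(z')| \le R\,|q_{l+1}| \le R^{-N-1}|q_l| \qquad\text{for all } t' \in \T .
\end{equation}
By Lemma~\ref{lem:polygon}, this applies to $v_{\mathrm{bot}}$ and to both endpoints of each edge of index at least $l+3$. Since $\beta_{t'}$ is linear, \eqref{eq:small} holds on all of such an edge. The claim follows by comparing \eqref{eq:large} and \eqref{eq:small}. \qed
\end{proof}

\begin{lemma} \label{lem:distance}
$\cdiam(P_k) = N$.
\end{lemma}
\begin{proof}
The combinatorial diameter of a $2N$-gon is $N$, which gives the upper bound. For the lower bound, let $z_0 = v_{\mathrm{top}}, z_1, z_2, \dots$ be a circuit walk. We show by induction that, for $s \le N-1$, we have $z_s \ne v_{\mathrm{bot}}$ and all intercepts of $z_s$ have type $(2s+1, s+1)$.

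For $s = 0$, note that $z_0 \in L_0$ and that $\beta_{t_1}(z_0) = q_1$ has type $(1,0)$, so Lemma~\ref{lem:types}(i) applies.

Suppose that the claim holds for some $s \le N-2$, and put $l := 2s+1 \le 2N-3$. Let the step from $z_s$ to $z_{s+1}$ be parallel to $(t,1)$, where $t \in \T$. Then $\beta_t(z_{s+1}) = \beta_t(z_s)$ has type $(l,s+1)$. Since the step is maximal, $z_{s+1}$ lies on an edge $E_i$ that is not parallel to it, so $t_i \ne t$. By Lemma~\ref{lem:types}(ii), we have $z_{s+1} \ne v_{\mathrm{bot}}$ and $i \le l+2$. A number of type $(l,s+1)$ also has type $(l+2,s+1)$. Hence, by Lemma~\ref{lem:types}(i), all intercepts of $z_{s+1}$ have type $(l+2,s+2)$.

It follows that every circuit walk from $v_{\mathrm{top}}$ to $v_{\mathrm{bot}}$ has at least $N$ steps. \qed
\end{proof}

\subsection{An Extension of Logarithmic Size}

The usual logarithmic-size extensions of polygons double the number of edges by a reflection \cite{bn-01,kp-11,frt-12}. We need a different doubling step, since the second half of each boundary chain of $P_k$ repeats the first half in the same order. The large gap between the two halves in \eqref{eq:selfsimilar} will let them share one formulation. The idea that distant arcs of a polygon can share parts of a formulation after rescaling also appears in \cite{shi-14,ksz-22}.

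We work in homogeneous coordinates. For $2 \le h \le k$, let
\[
  \ell_j(x,y,w) := jy + p_j w - x, \qquad
  K_h := \{ u \in \R^3 \colon \ell_j(u) \ge 0 \text{ for all } 0 \le j < 2^h \}.
\]
Then
\begin{equation} \label{eq:twocopies}
  P_k = \{ (x,y) \colon (x, 2y, 1) \in K_k,\ (y - x, 2y, \delta) \in K_k \}.
\end{equation}

Let $H = 2^h$. By \eqref{eq:decay}, the points $(j, p_j)$, $0 \le j < H$, are the vertices of a convex polygon, in this cyclic order. A vector $(x,y,w)$ lies in $K_h$ if and only if the affine function $(\xi_1,\xi_2) \mapsto y\xi_1 + w\xi_2 - x$ is nonnegative on that polygon. So $K_h$ is a pointed cone with one extreme ray for each edge of the polygon. These rays are generated by the vectors
\[
  v^{(j)} := (j\eta_j + p_j,\ \eta_j,\ 1) \quad (0 \le j \le H-2), \qquad
  \bar v^{(H)} := -(H-1,\ 1 - p_{H-1},\ H-1).
\]
Here, $\ell_j$ and $\ell_{j+1}$ vanish at $v^{(j)}$, and $\ell_0$ and $\ell_{H-1}$ vanish at $\bar v^{(H)}$. We will use the identity
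\begin{equation} \label{eq:slack}
  \ell_i(v^{(j)}) = (i-j)\eta_j + p_i - p_j .
\end{equation}

For $2 \le h < k$, we put $\theta := 1/p_{H-1}$ and define a linear map and two cones by
\begin{align*}
  \tau(x,y,w) &:= \theta \cdot (x - Hy,\ y,\ p_H w), \\
  C^- &:= \{ (x,y,w) \colon y \le 0,\ w \ge 0,\ \ell_{H-1}(x,y,w) \ge 0 \}, \\
  C^+ &:= \{ (x,y,w) \colon y \ge 0,\ w \le 0,\ \ell_0(x,y,w) \ge 0 \}.
\end{align*}

\begin{lemma} \label{lem:doubling}
Let $2 \le h < k$ and $H = 2^h$. A vector $u$ lies in $K_{h+1}$ if and only if there are $z \in K_h$ and $\lambda, \mu \ge 0$ such that $u' := u - \lambda v^{(H-1)} - \mu \bar v^{(2H)}$ satisfies
\begin{equation} \label{eq:doubling}
  u' - z \in C^- \qquad\text{and}\qquad \tau(u') - z \in C^+ .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:selfsimilar}, we have $\ell_j \circ \tau = \theta\,\ell_{H+j}$ for $0 \le j < H$. Therefore,
\[
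  K_{h+1} = \{ u \colon u \in K_h,\ \tau(u) \in K_h \}.
\]
For $0 \le j < H$, we have $\ell_j \ge \ell_{H-1}$ on $C^-$ and $\ell_j \ge \ell_0$ on $C^+$. So both cones are contained in $K_h$.

Let $K'$ be the convex cone of all $u'$ that satisfy \eqref{eq:doubling} for some $z \in K_h$. For $u' \in K'$, both $u'$ and $\tau(u')$ are sums of two vectors in $K_h$. Hence $K' \subseteq K_{h+1}$. Since $v^{(H-1)}$ and $\bar v^{(2H)}$ lie in $K_{h+1}$, the `if' part follows.

For the converse, it suffices to show that $K'$ contains all the other extreme rays of $K_{h+1}$. Let $u = v^{(j)}$ with $0 \le j \le 2H-2$ and $j \ne H-1$. The last two coordinates of $\tau(u) - u$ are
\begin{equation} \label{eq:signs}
  (\theta - 1)\eta_j \ge 0 \qquad\text{and}\qquad \theta p_H - 1 = \delta^2 p_{H-1} - 1 \le 0 .
\end{equation}

\emph{Case 1: $j \le H-2$.} We choose $z := u$ and have to show that $\tau(u) - u \in C^+$. By \eqref{eq:signs}, it remains to check that $\theta\,\ell_H(u) \ge \ell_0(u)$. By \eqref{eq:slack} and \eqref{eq:decay},
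\[
  \ell_H(u) \ge 2\eta_j - p_j = p_j - 2p_{j+1} \ge p_{j+1} \ge p_{H-1} .
\]
So $\theta\,\ell_H(u) \ge 1 \ge 1 - p_j - j\eta_j = \ell_0(u)$.

\emph{Case 2: $j \ge H$.} We choose $z := \tau(u)$ and have to show that $u - \tau(u) \in C^-$. By \eqref{eq:signs}, it remains to check that $\ell_{H-1}(u) \ge \theta\,\ell_{2H-1}(u)$. Since $\eta_j \le p_j \le p_H$, identity \eqref{eq:slack} gives
\[
  \ell_{H-1}(u) \ge p_{H-1} - Hp_H \qquad\text{and}\qquad \ell_{2H-1}(u) \le Hp_H .
\]
Using $\theta \ge 1$ and \eqref{eq:selfsimilar}, we conclude that
\[
  \ell_{H-1}(u) - \theta\,\ell_{2H-1}(u) \ge p_{H-1} - 2H\theta p_H = (1 - 2H\delta^2)\,p_{H-1} \ge 0 .
\]
In both cases, $u \in K'$. \qed
\end{proof}

We can now assemble the proof of the main result.

\thmlower*

\begin{proof}
Lemmas~\ref{lem:polygon} and~\ref{lem:distance} give the number of edges and the circuit diameter.

The cone $K_2$ is defined by four inequalities. Each application of Lemma~\ref{lem:doubling} adds eight inequalities and the five variables $z, \lambda, \mu$. So $K_k$ has an extended formulation with $8k-12$ inequalities and $5k-10$ auxiliary variables. We insert two copies of it into \eqref{eq:twocopies}. The result is a polyhedron $Q_k$, defined by $16k-24$ inequalities in $10k-18$ variables, whose projection onto $(x,y)$ is $P_k$.

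In Lemma~\ref{lem:doubling}, the vector $u$ is the sum of $z$, $u'-z$, $\lambda v^{(H-1)}$, and $\mu\bar v^{(2H)}$, all of which lie in the pointed cone $K_h$. If $u$ ranges over a bounded set, then so do $z$, $\lambda$, and $\mu$. Since $P_k$ is bounded, $Q_k$ is a polytope.

To bound the coefficients, consider the integer $W := \delta^{-3^k}$, and note that $2e(j) < 3^k$ for $j < N$. The entries of the forms $\ell_j$, of the maps $\tau$, of the vectors $v^{(H-1)}$ and $\bar v^{(2H)}$, and of the two substitutions in \eqref{eq:twocopies} are integer multiples of $1/W$ of absolute value at most $NW$. Each coefficient of our system is a sum of at most nine products of at most three such numbers. After multiplication by $W^3$, all coefficients are integers of absolute value at most $9N^3W^6$. Finally, $\log W = 3^k (N+2) \log(8N) = O(k6^k)$. \qed
\end{proof}

The lower bound carries over to every dimension $n \ge 2$. Each circuit of a Cartesian product is supported in one factor (see \cite{bb-22}), so $P_k \times [0,1]^{n-2}$ has circuit diameter at least $2^k$. Its extension complexity is at most $16k + 2n$.

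\section{The Role of the Constraint Matrix} \label{sec:matrix}

The vertices of $P_k$ approach $v_{\mathrm{bot}}$ through exponentially many scales. We first show that long circuit walks can only be forced when there are many scales. The number of scales can then be bounded from an extension, without any knowledge of the facets or circuits of its image.

For an objective $c$ with a finite minimum on $P$, let $\sigma(P,c)$ denote the number of scales of the set of positive gaps of vertices of $P$.

\begin{lemma} \label{lem:walk}
Let $P$ be a pointed polyhedron of dimension $n \ge 1$ on which $c^\top x$ has a finite minimum. From every point of $P$, a monotone circuit walk with at most $2n(\sigma(P,c)+1)$ steps leads to an optimal point.
\end{lemma}
\begin{proof}
The walk proceeds in phases and stops as soon as the gap is zero. A phase consists of $n$ steps as in Lemma~\ref{lem:steps}(i), followed by at most $n$ steps as in Lemma~\ref{lem:steps}(ii). Since $(1-1/n)^n \le 1/2$, each phase at least halves the gap, and it ends at the gap of a vertex. So at most $\sigma(P,c)$ phases end with a positive gap. \qed
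\end{proof}

Every vertex is the unique minimizer of some objective. A bound on $\sigma(P,c)$ that is valid for all $c$ therefore bounds the circuit diameter.

\subsection{Extensions with Integer Data}

\thmupper*

\begin{proof}
Let $P = \pi(Q)$. In each case, we find $M$, $U$, and a real linear map $\Lambda$ on $\R^M$ such that every vertex of $P$ has the form
\begin{equation} \label{eq:form}
  \Lambda(z)/q \qquad\text{with } z \in \Z^M,\ q \in \Z,\ \|z\|_\infty \le U,\ 1 \le q \le U .
\end{equation}
The gap of such a vertex is $(c^\top\Lambda(z) - \omega q)/q$. The numerator is a fixed linear function of the integer vector $(z,q) \in \Z^{M+1}$. So Lemma~\ref{lem:scales} gives $\sigma(P,c) = O(M\log(2MU))$, and Lemma~\ref{lem:walk} gives walks of length $O(nM\log(2MU))$.

The preimage in $Q$ of a vertex of $P$ is a nonempty face of $Q$. In case (i), this face contains a $0/1$ vector. So \eqref{eq:form} holds with $\Lambda = \pi$, $M = m$, and $U = 1$.

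In case (ii), let $G \in \Z^{r \times m}$ be the constraint matrix and $f \in \R^r$ the right-hand side. The preimage contains a minimal face of $Q$, which has the form $\{y \colon G_I y = f_I\}$ for a set $I$ of linearly independent rows. Choose a set $J$ of columns such that $G_{IJ}$ is nonsingular. Then the preimage contains the point $y$ given by
\begin{equation} \label{eq:basic}
  y_J = G_{IJ}^{-1} f_I, \qquad y_j = 0 \quad (j \notin J).
\end{equation}
We give the empty matrix determinant one. By Cramer's rule, $y = Zf/q$, where $q = |\det G_{IJ}| \le \Delta$ and $Z \in \Z^{m \times r}$ has entries of absolute value at most $\Delta$. The map $\Lambda(Z) := \pi(Zf)$ is linear in $Z$ and does not depend on the vertex. So \eqref{eq:form} holds with $M = mr$ and $U = \Delta$. \qed
\end{proof}

For $n = 2$, part (i) is tight up to the logarithmic factor. Every $m$-gon is a linear image of the convex hull of the unit vectors in $\R^m$, and some $m$-gons have circuit diameter $\lfloor m/2 \rfloor$ \cite{bdf-16}.

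\subsection{Fixed-Shape Partition Polytopes}

In this subsection, we use the notation of \cite{bb-22}. Let $X = \{x^{(1)}, \dots, x^{(n)}\} \subseteq \R^d$, and let $\kappa_1, \dots, \kappa_k$ be positive integers with sum $n$. A partition of $X$ into $k$ clusters of these sizes is represented by the list of the $k$ sums of the points in each cluster. The polytope $P(X,k,\kappa) \subseteq (\R^d)^k$ is the convex hull of all such lists.

\begin{corollary} \label{cor:partition}
For all real data sets $X$ and all cluster sizes $\kappa$,
\[
  \cdiam(P(X,k,\kappa)) = O\bigl(\min\{d,n\}\, k^2 n \log(2kn)\bigr).
\]
\end{corollary}
\begin{proof}
The assignment matrices $y \in \{0,1\}^{k \times n}$ with row sums $\kappa_i$ and column sums one span a $0/1$ polytope. Its image under the linear map $y \mapsto (\sum_j y_{ij} x^{(j)})_{i=1}^k$ is $P(X,k,\kappa)$, which has dimension at most $k\min\{d,n\}$. Now apply Theorem~\ref{thm:upper}(i). \qed
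\end{proof}

So these polytopes have short circuit walks, even though their circuits need not be inherited from the transportation polytope \cite{bb-22}. The intermediate points of the walks may correspond to fractional clusterings.

\subsection{Real Side Constraints}

With real entries in the constraint matrix, the denominator in \eqref{eq:basic} need not be an integer. We can still count the scales of numerators and denominators separately.

\thmside*

\begin{proof}
Let $P = \pi(Q)$, let $G$ and $f$ be the constraint matrix and right-hand side, and let $c$ be an objective with finite minimum $\omega$ on $P$. Put $\bar c := \pi^\top c$ and
\[
  \widehat G := \begin{pmatrix} G & f \\ \bar c^\top & \omega \end{pmatrix}.
\]
Each vertex of $P$ is the image of a point $y$ as in \eqref{eq:basic}, and
\[
  \det \begin{pmatrix} G_{IJ} & f_I \\ \bar c_J^\top & \omega \end{pmatrix} = (\omega - \bar c^\top y) \det G_{IJ}.
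\]
Let $S$ be the set of absolute values of the nonzero minors of $\widehat G$, including the empty minor. Then every positive gap of a vertex is a quotient of two elements of $S$.

Call a position of $\widehat G$ \emph{free} if it lies in one of the $s$ exceptional rows, in the last row, or in the last column. Each term in the Leibniz expansion of a minor uses at most $s+2$ free positions. We group the terms by the set $F$ of free positions that they use. The sum of a group is, up to sign, the product of the entries in $F$ times a minor of the integer part of $G$.

Let $a \in \R^M$ list these products for all sets $F$ of at most $s+2$ free positions, so that $M \le (5mr)^{s+2}$. Every element of $S$ equals $a^\top z$ for some $z \in \Z^M$ with $\|z\|_\infty \le \Delta$. By Lemma~\ref{lem:scales}, $\sigma(S) = O(M\log(2M\Delta))$.

Proceeding greedily from the largest element, we can cover the logarithms of the elements of $S$ by at most $\sigma(S)$ intervals of length one. The logarithms of the quotients are then covered by at most $\sigma(S)^2$ intervals of length two. Each such interval contains at most three numbers at pairwise distance at least one. Hence $\sigma(P,c) \le 3\sigma(S)^2$. Since $\dim(P) \le m$, the claim follows from Lemma~\ref{lem:walk}. \qed
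\end{proof}

\subsection{The Worst Case for a Given Size and Encoding Length}

\thmtight*

\begin{proof}
A polyhedron with at most $m$ constraints has at most $2^m$ nonempty faces, so its images have at most $2^m$ vertices. The graph of a pointed polyhedron is connected, and thus $D(m,L) \le 2^m$. Moreover, all subdeterminants are at most $m!\,2^{mL}$. So Theorem~\ref{thm:upper}(ii) gives $D(m,L) = O(m^4(L + \log m))$. This proves the upper bound.

The unit cube of dimension $\lfloor m/2 \rfloor$ has circuit diameter $\lfloor m/2 \rfloor$. Hence $\log D(m,L) = \Omega(\log m)$ and $\log D(m,L) \ge 1$. Next, there is a constant $C$ such that the coefficients in Theorem~\ref{thm:lower} are at most $2^{C 8^k}$ in absolute value. Let
\[
  k := \left\lfloor \min\left\{ \tfrac{1}{16} m,\ \tfrac13 \log(L/C) \right\} \right\rfloor .
\]
We have $\log D(m,L) \ge k$, by Theorem~\ref{thm:lower} if $k \ge 2$ and by the cube otherwise. Together with $\log D(m,L) \ge 1$, this gives $\log D(m,L) = \Omega(\min\{m, \log L\})$. The lower bound follows because $\min\{m, \log(mL)\} \le \log m + \min\{m, \log L\}$. \qed
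\end{proof}

\section{Final Remarks} \label{sec:final}

The size of an extended formulation does not give a polynomial bound on the circuit diameter of its image, even when all circuits are inherited. The encoding length of an integer constraint matrix does, whether or not they are inherited. We leave three questions open.

First, our upper bounds use the integrality of the vertices or of all but a few rows. Is the circuit diameter of every pointed image of $Q$ polynomial in the size of $Q$ and the logarithm of its circuit imbalance, for an arbitrary real matrix? Second, for $m$ a suitable constant multiple of $\log L$, our proofs place $D(m,L)$ between $\Omega(L^{1/3})$ and $O(L\log^4 L)$, and we do not know the correct exponent. Third, Theorems~\ref{thm:upper} and~\ref{thm:side} are existence results. Their steps use sign-compatible decompositions with respect to all facets of the image, and we do not know whether walks of comparable length can be computed in polynomial time from the extension.

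\end{document}
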